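# Perturbed Newton methods for stationary points: orders of convergence above two and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed Newton scheme of Klatte and Kummer converges quadratically under an approximation condition and an injectivity condition. We show that suitably chosen perturbations raise the order. We study equations $M(z)N(z)=0$ in $\mathbb R^d$ with a smooth factor $M$ and an explicitly known Lipschitzian factor $N$, a class which contains Kojima's form of the KKT conditions. Each iteration evaluates $M$ once and $DM$ once. Besides the two conditions, suppose that $DM$ has a linear expansion with quadratic remainder at the solution, and that a bound for $D^2M$ at this point is available. If both evaluations are made at the iterate, we obtain the local R-order $\tau_d>2$, where $\tau_d^{d+1}=2\tau_d^d+1$. This is optimal among deterministic methods on a class of $C^3$ equations. If $DM$ may be evaluated at another point, we obtain an order $\sigma_d>1+\sqrt2$, which exceeds the King–Werner order in every finite dimension. On the same class of equations, no deterministic method of the latter kind has a dimension-independent rate of order above $1+\sqrt2$.

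**Key words.** Generalized Newton methods, stationary solutions, iterations with memory, optimal order of convergence.

**AMS classification.** 65H10, 49M15, 90C30, 49J52.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be of class $C^{2,1}$. The KKT points of the program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,\tag{1.1}$$

correspond to the zeros $z=(x,y)$ of Kojima's function [7],

$$\Phi(x,y)=\Big(Df(x)+\sum_i y_i^+Dg_i(x),\ \ g(x)-y^-\Big),\tag{1.2}$$

where $y_i^+=\max\{0,y_i\}$ and $y_i^-=\min\{0,y_i\}$. For this and for more general Lipschitzian equations, Klatte and Kummer [6, Theorem 1] analyze the iteration

$$\Phi(z^k)+(G^k+A^k)(z^{k+1}-z^k)=0,\qquad \|A^k\|\le C\|\Phi(z^k)\|,\tag{1.3}$$

in which $G^k$ is a generalized derivative at $z^k$. Under an approximation condition (CA) and an injectivity condition (CI), they prove local quadratic convergence for every choice of $A^k$. Later work has established superlinear or quadratic convergence under weaker or different hypotheses; see, e.g., [2, 3, 4, 10].

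We keep (CA) and (CI) and ask how much a good choice of $A^k$ can gain, if the data are still evaluated once and differentiated once per iteration.

In one variable, interpolation of stored values is known to increase the order [13], and the optimal orders have been determined [1]. In several variables the old points may be badly placed. For the class of stationary iterations studied by Woźniakowski [16], memory then gives no increase. Stored data have been used to model higher derivatives in tensor methods [11] and in higher-order secant updates [14]. The best order known to us for smooth systems, with one function value and one Jacobian per iteration, is $1+\sqrt2$. It belongs to the method of King [5] and Werner [15], which takes the Jacobian at a predicted midpoint.

In section 2, we combine (1.3) with a weighted least squares estimate of the second derivative of the smooth data. A single iteration may gain nothing from this estimate, but a determinant argument shows that the gains accumulate wherever the points lie. With one more order of smoothness at the solution, we get the R-orders $\tau_d$ (derivative at the iterate) and $\sigma_d$ (derivative at a predicted midpoint, as in [5, 15]). They are the positive roots of

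$$\tau^{d+1}=2\tau^d+1,\qquad \sigma^{d+2}=2\sigma^{d+1}+\sigma^d+\sigma+1.\tag{1.4}$$

| $d$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| $\tau_d$ | 2.414 | 2.206 | 2.107 | $2$ |
| $\sigma_d$ | 2.831 | 2.592 | 2.492 | $1+\sqrt2$ |

The value $\tau_1$ is classical. The excess over the limits is exponentially small in $d$, and section 3 explains why the gain must depend on the dimension. There we prove, for deterministic methods and general $C^3$ equations, that $\tau_d$ is optimal when both evaluations are made at the iterate, and that $1+\sqrt2$ is the optimal dimension-independent order otherwise. Section 4 returns to (1.1), without assuming strict complementarity. All results refer to exact arithmetic.

## 2 Newton's method with memory

Let $z^*$ be a zero of

$$\Phi(z)=M(z)N(z),\qquad M:\mathbb R^d\to\mathbb R^{d\times\ell},\quad N:\mathbb R^d\to\mathbb R^\ell .$$

Near $z^*$, we suppose that $M\in C^{1,1}$, that $N$ is Lipschitzian, and that $S(z)$ are nonempty, uniformly bounded sets of $\ell\times d$ matrices. We regard $N$ and $S$ as explicitly known and count evaluations of $M$ and $DM$. In this section, matrices and tensors carry the Euclidean (Frobenius) norm.

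For a $C^1$ matrix function $P$ and $V\in S(z)$, define $G_P(z,V)$ by the product rule,

$$G_P(z,V)\zeta=(DP(z)\zeta)N(z)+P(z)V\zeta .$$

For all $z$ near $z^*$, $V\in S(z)$ and $\zeta\in\mathbb R^d$, we require

$$\text{(CA)}\qquad \|N(z)-N(z^*)-V(z-z^*)\|\le K_R\|z-z^*\|^2,$$

$$\text{(CI)}\qquad \|G_M(z,V)\zeta\|\ge K_I\|\zeta\|,\qquad K_I>0.$$

For $M\equiv I$, these are the hypotheses of [6, Theorem 1] with derivatives given by sets of matrices. For $N\equiv1$, we have a smooth equation with a regular zero.

Let $P\in C^{1,1}$ and $h=w-z^*$. The expression $P(w)N(w)-P(z^*)N(z^*)-G_P(w,V)h$ equals

$$P(w)[N(w)-N(z^*)-Vh]+[P(w)-P(z^*)-DP(w)h]N(z^*)-(DP(w)h)[N(w)-N(z^*)].$$

Therefore

$$\|P(w)N(w)-P(z^*)N(z^*)-G_P(w,V)h\|\le c\|h\|^2,\tag{2.1}$$

where $c$ depends on $P$ only through bounds for $P$, $DP$ and the Lipschitz rank of $DP$. With $P=M$ and (CI), it follows that $\|\Phi(z)\|$ lies between two positive multiples of $\|z-z^*\|$ near $z^*$.

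### 2.1 The solution schemes

A *step for $P$ with tolerance $\beta$* leads from $w$ to the solution $w^+$ of

$$P(w)N(w)+(G_P(w,V)+A)(w^+-w)=0,$$

with any $V\in S(w)$ and any $\|A\|\le\beta$. A *double step* consists of two successive steps. If $P$ is a known polynomial, it needs no evaluation of $M$.

**Lemma 1** *Given $\Lambda$, there are $c,\beta_0>0$ with the following property. Let $\|w-z^*\|\le t\le\beta\le\beta_0$, and let $P$ be a polynomial of degree at most two with*

$$\|D^2P\|\le\Lambda,\qquad\|DP(z^*)-DM(z^*)\|\le\beta,\qquad \eta:=\|P(z^*)-M(z^*)\|\le\beta t .$$

*Then a double step for $P$ from $w$ with tolerance $\beta$ is well defined and stays in $B(z^*,t)$. Its result lies within distance $c(\beta^2t+\eta)$ of $z^*$.* ◇

**Proof.** On $B(z^*,t)$ we have $G_P-G_M=O(\beta)$. By (CI), the matrices $G_P+A$ have uniformly bounded inverses if $\beta_0$ is small. Moreover,

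$$(G_P+A)(w^+-z^*)=(G_P+A)(w-z^*)-P(w)N(w),$$

and $P(z^*)N(z^*)=O(\eta)$. So (2.1) gives $\|w^+-z^*\|\le c_1(\beta\|w-z^*\|+\eta)$. The right-hand side is at most $t$ if $2c_1\beta_0\le1$. Apply this estimate twice. □

We write bilinear maps $T:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times\ell}$ as $T[u]v$, so that $T[u]$ is of the same type as $DM(z)$. Fix constants $C,\Theta\ge0$.

**Solution schemes ALG A and ALG B.** Given $z^k$, proceed as follows.

1. Evaluate $M(z^k)$ and put $\varepsilon_k=\|\Phi(z^k)\|$. Stop if $\varepsilon_k=0$.

2. In ALG A, and for $k=0$, put $\xi^k=z^k$. In ALG B with $k\ge1$, make a double step from $z^k$ with tolerance $C\varepsilon_{k-1}$ for
$$P_k(z)=M(z^k)+\big(J_{k-1}+T_{k-1}[z^k-\xi^{k-1}]\big)(z-z^k).$$
Call the result $\hat z^k$ and put $\xi^k=\frac12(z^k+\hat z^k)$.

3. Evaluate $J_k=DM(\xi^k)$. With $s_j=\xi^{j+1}-\xi^j$ and $Y_j=J_{j+1}-J_j$, let $T_k$ be a solution of
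$$\min_{\|T\|\le\Theta}\ \sum_{j<k}4^{-j}\varepsilon_j^{-4}\,\|T[s_j]-Y_j\|^2\qquad(T_0=0).\tag{2.2}$$

4. Obtain $z^{k+1}$ by a double step from $z^k$ with tolerance $C\varepsilon_k$ for
$$Q_k(z)=M(z^k)+J_k(z-z^k)+T_k[z-z^k]\big(\tfrac12(z^k+z)-\xi^k\big).$$

ALG B with $\Theta=0$ is a nonsmooth variant of the King–Werner method.

### 2.2 Local convergence

The higher orders need the following condition at the single point $z^*$:

$$\text{(CA2)}\qquad DM(z)=DM(z^*)+T^*[z-z^*]+O(\|z-z^*\|^2).$$

It holds if $M\in C^{2,1}$. Whenever $DM$ is differentiable at $z^*$, we write $T^*=D^2M(z^*)$; this bilinear map is symmetric. Put $e_k=\|z^k-z^*\|$.

**Theorem 1 (perturbations that raise the order)** *Suppose (CA) and (CI). If $e_0$ is small enough, both schemes are well defined. Unless they stop at $z^*$, the following holds.*

*(a) One has $e_{k+1}\le\frac14e_k$ and $e_{k+1}=O(e_k^2)$. Every iteration satisfies the equation in (1.3) with $G^k=G_M(z^k,V)$, for any $V\in S(z^k)$, and with some $A^k=O(\|\Phi(z^k)\|)$.*

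*(b) If $DM$ is differentiable at $z^*$, then ALG B satisfies $e_{k+1}=o(e_k^2)$. Under (CA2), it satisfies $e_{k+1}=O(e_k^2e_{k-1})$.*

*(c) Suppose (CA2) and $\Theta\ge\|T^*\|$. Then $e_{k+1}=o(e_k^2)$ holds for ALG A as well. For some $c>0$ and all large $k$,*

$$e_k\le\exp(-c\,\tau_d^k)\ \text{ for ALG A},\qquad e_k\le\exp(-c\,\sigma_d^k)\ \text{ for ALG B}.$$

◇

**Proof.** All constants are independent of $k$. We use throughout that $\varepsilon_k$ and $e_k$ are comparable and that $\|T_k\|\le\Theta$.

*Assertion (a).* Assume inductively that $e_{j+1}\le\frac14e_j$ and $\xi^j\in B(z^*,e_j)$ for $j<k$. In ALG B with $k\ge1$, we then have

$$DP_k(z^*)-DM(z^*)=O(e_{k-1}),\qquad P_k(z^*)-M(z^*)=O(e_ke_{k-1}).$$

Lemma 1 with $t=e_k$ and $\beta=O(e_{k-1})$ yields $\hat z^k\in B(z^*,e_k)$ and

$$\delta_k:=\|\hat z^k-z^*\|=O\big(e_ke_{k-1}^2+\|P_k(z^*)-M(z^*)\|\big)=O(e_ke_{k-1}).\tag{2.3}$$

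Thus $\xi^k\in B(z^*,e_k)$ in both schemes. Consequently $DQ_k(z^*)-DM(z^*)=O(e_k)$ and $Q_k(z^*)-M(z^*)=O(e_k^2)$. Lemma 1 with $\beta=O(e_k)$ gives

$$e_{k+1}=O\big(e_k^3+\|Q_k(z^*)-M(z^*)\|\big)=O(e_k^2).\tag{2.4}$$

For small $e_0$, this closes the induction. We may also assume $\varepsilon_0\le1$ and $\varepsilon_{k+1}\le\frac14\varepsilon_k$.

Let $\Delta=z^{k+1}-z^k$, so that $\|\Delta\|\ge\frac34e_k$. By (2.1) and (2.4), the vector $R=\Phi(z^k)+G^k\Delta$ is $O(e_k^2)$. Hence $A^k=-R\Delta^{\mathsf T}/\|\Delta\|^2$ has the required properties.

*Assertion (b).* Put $h_k=z^*-z^k$, $\bar z^k=\frac12(z^k+z^*)$ and $E_k=T_k-T^*$. Under (CA2), the mean of $DM$ over the segment $[z^k,z^*]$ is

$$DM(z^*)+T^*[\bar z^k-z^*]+O(e_k^2)=J_k+T^*[\bar z^k-\xi^k]+O(e_k^2).$$

Applied to $h_k$, this mean gives $M(z^*)-M(z^k)$. By the symmetry of $T^*$,

$$Q_k(z^*)-M(z^*)=E_k[h_k](\bar z^k-\xi^k)+O(e_k^3).\tag{2.5}$$

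If $DM$ is only differentiable at $z^*$, the same holds with remainder $o(e_k^2)$. In ALG B we have $\|\bar z^k-\xi^k\|=\frac12\delta_k$. So (b) follows from (2.3), (2.4) and (2.5).

*Accuracy of the fit.* From now on, the hypotheses of (c) are in force. Define

$$v_j=\frac{s_j}{\varepsilon_j},\qquad \mu_j=2^j\varepsilon_j,\qquad W_k=I+\sum_{j<k}\frac{v_jv_j^{\mathsf T}}{\mu_j^2},\qquad b_k=\big(v_k^{\mathsf T}W_k^{-1}v_k+\mu_k^2\big)^{1/2}.$$

The vectors $v_j$ are bounded, $\mu_0\le1$, and $\mu_{j+1}\le\frac12\mu_j$. Hence

$$\|W_{j+1}\|=O(\mu_j^{-2}).\tag{2.6}$$

By (CA2), $T^*[s_j]-Y_j=O(e_j^2)$. Thus $T^*$ is feasible in (2.2), with objective value $O(1)$. The value at $T_k$ is no larger, so the triangle inequality gives $\sum_{j<k}\|E_k[v_j]\|^2/\mu_j^2=O(1)$.

Regard $u\mapsto E_k[u]$ as a matrix with $d$ columns. Since $E_k$ is bounded, the last estimate says that $\|E_kW_k^{1/2}\|=O(1)$. Therefore

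$$E_k[s_k]=O(e_kb_k).\tag{2.7}$$

Next we bound the products of the $b_j$ by a determinant argument familiar from recursive least squares [8]. We have $\det W_{j+1}=(b_j/\mu_j)^2\det W_j$. For $1\le i\le d\le k$, the matrices $W_{k+1}$ and $W_{k+2-i}$ differ by a matrix of rank less than $i$. By (2.6), the $i$-th largest eigenvalue of $W_{k+1}$ is thus $O(\mu_{k+1-i}^{-2})$. It follows that

$$\prod_{j\le k}b_j=(\det W_{k+1})^{1/2}\prod_{j\le k}\mu_j\ \le\ c\prod_{j\le k-d}\mu_j .\tag{2.8}$$

Finally, the positive definite matrices $W_k^{-1}$ decrease, so they converge. The rank-one inversion formula gives

$$\frac{(b_k^2-\mu_k^2)^2}{b_k^2}=v_k^{\mathsf T}(W_k^{-1}-W_{k+1}^{-1})v_k\to0 .$$

Since $\mu_k\to0$, this implies $b_k\to0$.

*Error recursion for ALG A.* Here $h_k=s_k+O(e_k^2)$, and $e_k=O(b_k)$ because $b_k\ge\mu_k$. So (2.4), (2.5) and (2.7) yield

$$e_{k+1}=O(e_k^2b_k).\tag{2.9}$$

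In particular, $e_{k+1}=o(e_k^2)$.

*Error recursion for ALG B.* By (2.3) and (2.4), $s_k=\frac12h_k+O(e_ke_{k-1})$. Hence $\|v_k\|$ is bounded away from zero for large $k$, and (2.6) shows that $e_{k-1}=O(b_k)$. With (2.7), we get

$$E_k[h_k]=O(e_kb_k).$$

To improve (2.3), note that

$$DM(z^k)=J_{k-1}+T^*[z^k-\xi^{k-1}]+O(e_{k-1}^2),\qquad z^k-\xi^{k-1}=s_{k-1}+O(e_k).$$

Since $e_k=O(e_{k-1}^2)$, these relations give

$$P_k(z^*)-M(z^*)=E_{k-1}[s_{k-1}]h_k+O(e_ke_{k-1}^2).$$

By (2.3) and (2.7), $\delta_k=O(e_ke_{k-1}b_{k-1})$. Inserting both estimates into (2.5) and (2.4), we obtain $e_{k+1}=O(e_k^2e_{k-1}b_kb_{k-1}+e_k^3)$. By (b), $e_k=O(e_{k-1}^2e_{k-2})=O(e_{k-1}b_kb_{k-1})$. The cubic term is therefore absorbed, and

$$e_{k+1}=O(e_k^2e_{k-1}b_kb_{k-1}).\tag{2.10}$$

*The orders.* Put $u_k=-\ln e_k$ and $U_k=\sum_{j\le k}u_j$. By (2.8),

$$-\sum_{j\le k}\ln b_j\ge U_{k-d}-O(k^2).$$

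Taking logarithms in (2.9) and (2.10) and summing gives, respectively,

$$U_{k+1}\ge2U_k+U_{k-d}-O(k^2),$$

$$U_{k+1}\ge2U_k+U_{k-1}+U_{k-d}+U_{k-d-1}-O(k^2).$$

In both inequalities, the coefficients on the right are nonnegative and have sum greater than one. So, for a sufficiently large constant $a$, the sequence $U_k-ak^2$ eventually satisfies the same inequality without the error term. This sequence is eventually positive, since (a) implies that $u_k$ grows at least like $2^k$.

The characteristic equations of the two recursions are those in (1.4). By induction, $U_k\ge c\tau_d^k$ for ALG A and $U_k\ge c\sigma_d^k$ for ALG B, with some $c>0$. By (a), $u_{k+1}\ge\frac32u_k$ for large $k$, whence $U_k=O(u_k)$. This proves (c). □

**Remark 1**

1. We have $\tau_d>2$ and $\sigma_d>1+\sqrt2$, because (1.4) can be written as $\tau-2=\tau^{-d}$ and $\sigma^2-2\sigma-1=(\sigma+1)\sigma^{-d}$.
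2. Assertions (a) and (b) hold for every $\Theta$. If (CA2) fails or $\Theta$ is too small, quadratic convergence is still guaranteed.
3. Suppose that $M$ depends on only $n$ of the variables, and fit $T_k$ in these variables. Then ALG A has order $\tau_n$. Indeed, $W_k$ becomes an $n\times n$ matrix, and the proof for ALG A uses no lower bound for $\|v_k\|$.
4. The minimum norm solution of (2.2) has the form $T_k[u]=\sum_{j<k}\langle t_j,u\rangle Y_j$ with certain vectors $t_j$. It suffices to store the earlier derivatives and $k$ vectors.

## 3 Limits for the order

Let $X$ be $\mathbb R^d$ or $\ell^2$. We now use operator norms. Denote by $\mathcal F(X)$ the class of $C^3$ maps $\Phi:X\to X$ such that

$$\|D\Phi(z)-I\|,\quad\|D^2\Phi(z)\|,\quad\|D^3\Phi(z)\|\ \le\ \tfrac12\qquad\text{for all }z\in X.$$

Each of these maps has a unique zero $z^*$, and

$$\tfrac12\|z-z^*\|\le\|\Phi(z)\|\le\tfrac32\|z-z^*\|.$$

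On $\mathcal F(\mathbb R^d)$, Theorem 1(c) applies with $M=\Phi$, $N\equiv1$ and a constant $\Theta$ depending only on $d$.

A *method* starts at a given point $z^0$ and chooses each further evaluation point as an arbitrary deterministic function of the earlier answers. Its memory and its arithmetic work are unrestricted. Both proofs below construct the equation while the method runs, following the resisting oracle idea of [9].

### 3.1 One evaluation point per iteration

A *one-point method* evaluates $\Phi$ and $D\Phi$ at $z^0,z^1,\dots$ An example is ALG A.

**Theorem 2 (optimality of $\tau_d$)** *For every $d$ and $r\in(0,1]$, there is a constant $c$ with the following property. For each one-point method on $\mathbb R^d$, some $\Phi\in\mathcal F(\mathbb R^d)$ satisfies*

$$\|z^0-z^*\|\le2r\qquad\text{and}\qquad\|z^k-z^*\|\ge\exp(-c\,\tau_d^k)\quad\text{for all }k.$$

◇

**Proof.** Let $\gamma\le\frac18$ be a small positive constant. Put $r_j=r$ for $j\le0$ and

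$$r_{k+1}=\gamma2^{-k}r_k^2\,r_{k-d}\qquad(k\ge0).$$

Then $\sum_{i>j}r_i\le r_j/7$ for $j\ge0$.

Once $z^k$ is known, choose a hyperplane $H_k$ containing all $z^j$ with $k-d<j\le k$. Let $\lambda_k$ be the signed distance to $H_k$. We construct maps $\Phi_k\in\mathcal F(\mathbb R^d)$ whose zeros $w^k$ satisfy $|\lambda_k(w^k)|\ge r_k$, and we answer the evaluation at $z^k$ according to $\Phi_k$.

Start with $\Phi_0(z)=z-w^0$, where $w^0-z^0$ is normal to $H_0$ and has length $r$. Given $\Phi_k$, the method determines $z^{k+1}$. Move $w^k$ by the distance $r_{k+1}$ along a normal of $H_{k+1}$, away from this hyperplane, and call the result $w^{k+1}$. Then

$$|\lambda_{k+1}(w^{k+1})|\ge r_{k+1},\qquad|\lambda_k(w^{k+1})|\ge\tfrac12r_k .$$

Fix a smooth function $\varphi$ supported in the unit ball, with $\varphi(0)=1$. Define

$$\psi_k(z)=\Big(\frac{\lambda_k(z)}{\lambda_k(w^{k+1})}\Big)^2\varphi\Big(\frac{2(z-w^{k+1})}{r_{k-d}}\Big),\qquad\Phi_{k+1}=\Phi_k-\psi_k\,\Phi_k(w^{k+1}).$$

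Clearly $\Phi_{k+1}(w^{k+1})=0$.

The function $\psi_k$ and its derivative vanish at $z^0,\dots,z^k$. For $j>k-d$, this is due to the factor $\lambda_k^2$. For $j\le k-d$, we have $\|z^j-w^{k+1}\|\ge\frac67r_j$, so $z^j$ lies outside the support. Thus all earlier answers remain valid.

On the support of $\psi_k$, the quotient $\lambda_k/\lambda_k(w^{k+1})$ has modulus at most $2r_{k-d}/r_k$ and gradient of norm at most $2/r_k$. Hence the derivatives of $\psi_k$ of order $0,\dots,3$ are $O(r_k^{-2}r_{k-d}^{-1})$. Since $\|\Phi_k(w^{k+1})\|\le\frac32r_{k+1}$, the $C^3$ norm of $\Phi_{k+1}-\Phi_k$ is $O(\gamma2^{-k})$.

For small $\gamma$, all $\Phi_k$ and their limit $\Phi$ therefore belong to $\mathcal F(\mathbb R^d)$. The limit produces the answers given. Its zero is $z^*=\lim w^k$, so $\|z^0-z^*\|\le2r$ and $\|z^k-z^*\|\ge\frac67r_k$.

Finally, for large $a$, the nonnegative numbers $V_k=-\ln r_k+a(k+d+1)$ satisfy $V_{k+1}\le2V_k+V_{k-d}$. Hence $V_k=O(\tau_d^k)$. □

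**Remark 2** Repeat the construction with $\psi_k(z)=\varphi(2(z-w^{k+1})/r_k)$ and $r_{k+1}=\gamma2^{-k}r_k^2$. The limit is now a $C^2$ map with $\|D\Phi-I\|,\|D^2\Phi\|\le\frac12$, and $\|z^k-z^*\|\ge\exp(-c\,2^k)$. So no one-point method has R-order above two under (CA) and (CI) alone. Some additional smoothness, such as (CA2), is necessary.

### 3.2 Two evaluation points per iteration

A *two-point method* evaluates, in this order,

$$\Phi(z^0),\ D\Phi(\xi^0),\ \Phi(z^1),\ D\Phi(\xi^1),\ \dots$$

Examples are ALG B and the King–Werner method. The latter attains the order $\rho:=1+\sqrt2$ also in infinite dimension [15].

**Theorem 3 (the dimension-independent order)** *For every $r\in(0,1]$, there is a constant $c$ with the following property. For each two-point method on $\ell^2$, some $\Phi\in\mathcal F(\ell^2)$ satisfies*

$$\|z^0-z^*\|\le r\qquad\text{and}\qquad\|z^k-z^*\|\ge\exp(-c\,\rho^k)\quad\text{for all }k.$$

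*On $\mathbb R^d$, $d\ge2$, the same holds with the same $c$ for all $k\le(d-2)/4$.* ◇

**Proof.** We may assume $z^0=0$. Write $q_{2k}=z^k$ and $q_{2k+1}=\xi^k$. We construct

$$\Phi(z)=z-\sum_{i\ge-1}h_i(z)\,v_i$$

with orthonormal vectors $v_i$ and real functions $h_i$, subject to three rules.

- The function $h_i$ depends only on the coordinates $\langle v_j,z\rangle$ with $j<i$.
- The vector $v_i$ is chosen once $q_i$ is known, and it is orthogonal to $q_0,\dots,q_i$.
- The function $h_i$ is *invisible*: among the points $q_0,\dots,q_{i-1}$, it vanishes at each $z^j$, and its derivative vanishes at each $\xi^j$.

By the third rule, the answer at $q_j$ involves only terms with $i\le j$. By the first, the coordinate $\langle v_i,z^*\rangle=h_i(z^*)$ is known as soon as $h_i$ has been chosen. By the second,

$$\|z^k-z^*\|\ge r_k:=|h_{2k}(z^*)|.$$

In $\mathbb R^d$, we can continue up to $i=2k$ if $d\ge4k+2$, and we omit all later terms.

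Put $t_0=r/4$, $h_{-1}\equiv t_0$ and $h_0\equiv t_0^2$. Let $\gamma_k=\gamma2^{-k}$, with a small absolute constant $\gamma\le1$. The functions $h_{2k+1}$ and $h_{2k+2}$ will have $C^3$ norm $O(\gamma_k)$, with an absolute constant. So $\Phi$ and its partial sums lie in $\mathcal F(X)$, and their zeros have norm at most $4t_0=r$.

Define $t_{k+1}=\gamma_kt_k^\rho/20$. Before the evaluation at $z^k$, we shall have a linear functional $\lambda_k$ of norm one which involves only coordinates of index less than $2k$ and vanishes at $\xi^0,\dots,\xi^{k-1}$. With $a_k=|\lambda_k(z^*)|$, we maintain $r_k\le a_k\le1$ and one of the alternatives

$$\text{(I)}\quad r_k\ge t_k^\rho,\ \ a_k\ge t_k;\qquad\qquad\text{(II)}\quad r_k\ge t_k^2,\ \ a_k\ge t_k^{\sqrt2}.$$

For $k=0$, take $\lambda_0=\langle v_{-1},\cdot\rangle$; then (I) holds. Since $\rho^2=2\rho+1$ and $\sqrt2\rho=2+\sqrt2$, either alternative implies

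$$r_k\ge t_k^\rho,\qquad r_k^2a_k\ge t_k^{\rho^2},\qquad r_ka_k\ge t_k^{\sqrt2\rho},\qquad r_k\min\{r_k,a_k^2\}\ge t_k^{2\rho}.\tag{3.1}$$

Fix smooth, compactly supported functions $\phi,\chi$ on $\mathbb R$ such that $\phi(s)=s$ on $[-2,2]$, $\chi=1$ on $[-1,1]$, and $\operatorname{supp}\chi\subset(-2,2)$.

*The evaluation at $z^k$.* Put $p=\pm\langle v_{2k},\cdot\rangle$ and $\lambda=\pm\lambda_k$, with signs such that $p(z^*)=r_k$ and $\lambda(z^*)=a_k$. Then

$$h_{2k+1}=\gamma_k\phi(p)\phi(\lambda)$$

is invisible, and $h_{2k+1}(z^*)=\gamma_kr_ka_k$.

*The evaluation at $\xi^k$.* Put $p'=\langle v_{2k+1},\cdot\rangle$, $\alpha=\lambda(\xi^k)$ and $\beta=p(\xi^k)$. There are three cases.

*Case 1:* $|\alpha-a_k|\ge a_k/8$. Set

$$h_{2k+2}=\gamma_ka_k^3\,\phi(p/a_k)\,\chi\big(16(\lambda-a_k)/a_k\big).$$

This function vanishes at $z^0,\dots,z^k$, where $p=0$. It also vanishes near $\xi^0,\dots,\xi^k$, where $\lambda$ equals $0$ or $\alpha$. We obtain $r_{k+1}=\gamma_kr_ka_k^2$.

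*Case 2:* $|\alpha-a_k|<a_k/8$ and $|\beta-r_k|<r_k/4$. With $\kappa=\min\{1,a_k^2/r_k\}$, set

$$h_{2k+2}=\tfrac12\gamma_k\kappa\Big[\phi(p)^2-2\beta a_k\,\phi(p/a_k)\,\chi\big(8(\lambda-a_k)/a_k\big)\Big].$$

Its $C^3$ norm is $O(\gamma_k)$ because $\kappa r_k\le a_k^2$. It vanishes where $p=0$, and its derivative vanishes where $p=\lambda=0$. Near $\xi^k$ it equals $\frac12\gamma_k\kappa(p^2-2\beta p)$, which is stationary at $p=\beta$. So it is invisible. Since $\frac12r_k<2\beta-r_k<\frac32r_k$, we get

$$\tfrac14\gamma_kr_k\min\{r_k,a_k^2\}\le r_{k+1}\le\gamma_kr_ka_k^2 .$$

In the cases 1 and 2, take $\lambda_{k+1}=p'$. Then $a_{k+1}=\gamma_kr_ka_k\ge r_{k+1}$, and (3.1) yields (II) for $k+1$.

*Case 3:* $|\alpha-a_k|<a_k/8$ and $\Delta:=|\beta-r_k|\ge r_k/4$. The functional

$$\lambda_{k+1}=\frac{\alpha p-\beta\lambda}{\sqrt{\alpha^2+\beta^2}}$$

has norm one and vanishes at $\xi^0,\dots,\xi^k$. Further,

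$$|\alpha r_k-\beta a_k|\ge a_k\Delta-\tfrac18a_kr_k\ge\tfrac12a_k\Delta,\qquad\sqrt{\alpha^2+\beta^2}\le\tfrac{17}8a_k+\Delta .$$

The quotient of these two bounds increases with $\Delta$, so $a_{k+1}\ge r_k/19$. The function

$$h_{2k+2}=\gamma_k\phi(p')\phi(\lambda_{k+1})$$

is invisible, and $r_{k+1}=\gamma_k^2r_ka_ka_{k+1}\le a_{k+1}$. Now (3.1) yields (I) for $k+1$.

In all cases $a_{k+1}\le1$, since it is the modulus of $\lambda_{k+1}$ at the zero of a partial sum. This completes the induction. The recursion for $t_k$ gives $-\ln t_k=O(\rho^k)$, and $\|z^k-z^*\|\ge r_k\ge t_k^\rho$. □

## 4 Particular realizations for Kojima's function

As observed in [6, §3], the function (1.2) is a product $M(x)N(y)$ with $N(y)=(1,y^+,y^-)$. The entries of $M$ are constants and components of $Df$, $Dg_i$ and $g$. Define

$$\mathcal R(y)=\{p\in\{0,1\}^m:\ p_i=1\text{ if }y_i>0,\ \ p_i=0\text{ if }y_i<0\},$$

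$$N_p(y)=\big(1,\ (p_iy_i)_i,\ ((1-p_i)y_i)_i\big),\qquad\Phi_p=MN_p .$$

Let $S(z)$ consist of the derivatives of $N_p$ with respect to $z$, for $p\in\mathcal R(y)$. Near $y^*$ we have $\mathcal R(y)\subset\mathcal R(y^*)$. Therefore (CA) holds with $K_R=0$, and (CI) means that

$$D\Phi_p(z^*)\ \text{ is regular for all }p\in\mathcal R(y^*).\tag{4.1}$$

This is the B-regularity condition of [6, §3.2]. It does not require strict complementarity, and it is weaker than strong regularity. The regularizing matrices of ALG1 in [6] are admissible as the matrices $A$ in our steps.

**Corollary 1** *Consider the program (1.1).*

*(i) Let $f,g_i\in C^{2,1}$. For almost all $(a,b)\in\mathbb R^{n+m}$, the following is true for the program*

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad g(x)\le b .$$

*At each zero of its Kojima function which satisfies (4.1), ALG B converges locally with $e_{k+1}=o(e_k^2)$.*

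*(ii) Let $f,g_i\in C^{3,1}$, let the zero $z^*$ satisfy (4.1), and let $\Theta\ge\|D^2M(x^*)\|$. Then ALG B converges locally with R-order at least $\sigma_{n+m}$. ALG A, with $T_k$ fitted in the variable $x$, converges locally with R-order at least $\tau_n$.* ◇

**Proof.** By Rademacher's theorem, $DM$ is differentiable outside a null set $Z\subset\mathbb R^n$. Since $\Phi$ is locally Lipschitzian, $\Phi(Z\times\mathbb R^m)$ is a null set. The perturbed program has the Kojima function $\Phi-(a,b)$, and its matrix $M$ differs from the original one by a constant. So Theorem 1(b) applies whenever $(a,b)\notin\Phi(Z\times\mathbb R^m)$.

Assertion (ii) follows from Theorem 1(c) and item 3 of Remark 1. □

Assertion (i) uses no more smoothness than [6].

**Remark 3 (one factorization per iteration)** For $z^0$ near $z^*$, fix $p\in\mathcal R(y^0)$. By (4.1), $z^*$ is a regular zero of $\Phi_p$. We may therefore apply the schemes with $M=\Phi_p$ and $N\equiv1$. The only second derivatives needed are then one Hessian of the Lagrangian per iteration.

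On $B(z^*,e_k)$, the matrix $B_k=DQ_k(z^k)$ differs from $DQ_k$ and from $DP_{k+1}$ by $O(\varepsilon_k)$, with a constant independent of $C$. Thus, for large $C$, we may use $B_k$ in step 4 of iteration $k$ and in step 2 of iteration $k+1$. Apart from the fit (2.2), each iteration costs one factorization and two (ALG A) or four (ALG B) back substitutions. If $f,g_i\in C^{3,1}$ and $\Theta\ge\|D^2\Phi_p(z^*)\|$, the orders are $\tau_{n+m}$ and $\sigma_{n+m}$.

**Remark 4** Theorem 1 does not require $N$ to be piecewise affine. For a semidefinite constraint, $y^+$ becomes the projection onto the positive semidefinite cone, which satisfies (CA) with Clarke's Jacobian [12]. So the theorem also covers such programs whenever (CI) holds.

## 5 Conclusions

The perturbations admitted in (1.3) can be used to accelerate the method. Under (CA), (CI) and (CA2), and with a bound for the second derivative of $M$, one evaluation of $M$ and one of $DM$ per iteration give the order $\tau_d>2$. If the derivative is taken at a predicted midpoint, they give $\sigma_d>1+\sqrt2$. For deterministic methods on the class $\mathcal F$, the order $\tau_d$ is the exact optimum with one evaluation point, and $1+\sqrt2$ is the exact dimension-independent optimum with two.

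We have not determined the optimal two-point order in a fixed dimension; $\sigma_d$ is a lower bound for it. Moreover, Theorems 2 and 3 concern general equations. They leave open whether the symmetry of KKT systems permits a further gain.
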